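\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\id}{\operatorname{I}}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathbb K}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\varepsilon}

\title[Interacting Markov chains observed at random times]{Generic identification of interacting Markov chains observed at random times through conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of the transition kernel $P$ of a multivariate Markov chain from a sub-sequence whose time gaps are iid, independent of the chain, unobserved and of unknown distribution. No transition is assumed to be impossible. Instead, the coordinates are conditionally independent given the previous state, and each depends on its own last value and on those of its parents in an unknown directed graph. On a finite state space, we prove that for every graph, every gap distribution not concentrated at zero and almost every $P$, the observations determine the graph and the transition mechanism of every non-isolated coordinate. The key result is that, for a connected graph, a generic $P$ commutes with no kernel having conditionally independent coordinates except itself and the identity. For connected graphs we deduce an asymptotically normal estimator of $P$, a consistent estimator of the graph, and a Baire-generic identifiability theorem for continuous transition densities on $[0,1]^d$.
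\end{abstract}

\maketitle

\section{Introduction}

A system of interacting variables is often modeled as a Markov chain whose coordinates are updated with independent noises. Such models appear as dynamic Bayesian networks \cite{DK} and as causal time series without instantaneous effects \cite{DP,Gong,Liu}. The data are seldom recorded at the pace of the system. Skipping steps turns indirect influences into direct ones and, as Granger pointed out \cite{Granger}, produces apparent instantaneous causality.

\subsection{Problem}
We adopt the sampling scheme of Barsotti, De Castro, Espinasse and Rochet \cite{BCER}. A chain with kernel $P$ is seen after iid numbers of steps. These numbers are not recorded and their distribution $\mu$ is unknown. The observations form a Markov chain with kernel $Q=\sum_l\mu(l)P^l$, which reveals the eigenvectors of $P$ but not its eigenvalues. In \cite{BCER} the missing information comes from a known list of impossible transitions, and the authors ask what can be done when the structure of $P$ is not known in advance. In a noisy multivariate system, the natural structure is the graph of influences between the variables. This graph is usually the object of the study, and every transition may have positive probability.

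\medskip
\noindent{\bf Problem}: {\it Can the kernel of a multivariate chain and its graph of influences be recovered from observations at unknown random times, when no transition is forbidden?}
\medskip

Call a kernel a \emph{product kernel} if the coordinates of the next state are independent given the current state. Random sampling tends to destroy this property, so one may hope that it singles out the original time scale. Proving this requires ruling out a continuum of competitors: with $N$ states, the stochastic matrices that commute with $Q$ typically form a set of dimension $N-1$, on which conditional independence is a nonlinear constraint.

\subsection{Main result}
We give the following answer. {\it Fix finitely many coordinates with finite ranges, any directed graph on them, and any $\mu$ with $\mu(0)<1$. Consider the product kernels in which each coordinate depends on itself and on its parents. For almost every such $P$, any product kernel that explains the observations, with any graph and any gap distribution, has the same graph as $P$ and the same mechanism at every non-isolated vertex.}

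This covers two binary coordinates, and it covers distributions $\mu$ under which a one-step transition is never observed. For connected graphs we also construct a $\sqrt n$-consistent, asymptotically normal estimator and prove a nonparametric version of the result. Examples show that the words ``almost every'', ``non-isolated'' and ``on itself'' cannot be deleted.

The use of the relation $PQ=QP$ is due to \cite{BCER}. It was extended to known affine constraints on $P$ in \cite{BPR}, and to the recovery of symmetric matrices with some known zeros in \cite{CER}, from which we borrow the idea of normalizing the commutator. The estimator of \cite{AP} needs no zeros but uses the values of the gaps.

The closest work on causal graphs concerns a \emph{constant} gap. Constraint-based methods return a class of compatible graphs \cite{DP,Plis}. For linear autoregressions with non-Gaussian noise, the coefficients are identified in \cite{Gong,Tank}. Liu, Sun, Hu and Wang \cite{Liu} identify the graph nonparametrically, under faithfulness, completeness, smoothness and self-dependence assumptions. Here the gaps are random with an arbitrary unknown law, and the mechanisms are recovered along with the graph. On the other hand, those papers work under explicit conditions, whereas our statements are generic, as in \cite{AMR}.

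The proof perturbs a chain with independent coordinates. Many product kernels commute with such a chain, and we show that only two of them survive a suitable weak interaction along the edges. An algebraic argument then passes from this one example to almost all kernels, however strong their interactions.

\subsection{Paper organization}
Section \ref{sec:prob} sets up the model and states the identifiability theorems. The estimator is the subject of Section \ref{sec:est}, and Section \ref{sec:ex} contains the examples. Section \ref{sec:conc} lists what remains open. The theorems are proved in the Appendix.

\section{The problem}\label{sec:prob}

Let $X$ be a homogeneous Markov chain with kernel $P$ on $\E=\E_1\times\dots\times\E_d$, where $d\geq2$ and $\E_i$ has $N_i\geq2$ elements. Put $N=\prod_iN_i$. We observe $Y_k=X_{T_k}$, where the gaps $T_k-T_{k-1}$ are iid, independent of $X$, with law $\mu$ on $\{0,1,2,\dots\}$. We assume throughout that $\mu(0)<1$. As shown in \cite{BCER}, $Y$ is a Markov chain with kernel
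$$Q=G_\mu(P)=\sum_{l\geq0}\mu(l)P^l.$$

Let $\M$ be the set of product kernels, that is, of matrices
$$A(x,y)=\prod_{j=1}^dA_j(x,y_j),\qquad x,y\in\E,$$
where each $A_j(x,\cdot)$ is a probability vector on $\E_j$. We call $A_j$ the \emph{mechanism} of coordinate $j$. The \emph{graph} of $A$ has an edge $i\to j$, for $i\neq j$, when $A_j(x,\cdot)$ depends on $x_i$.

Given a directed graph $\Gamma$ on $\{1,\dots,d\}$, let $\M(\Gamma)\subseteq\M$ consist of the kernels for which each $A_j(x,\cdot)$ depends only on $x_j$ and on the $x_i$ with $i\to j$ in $\Gamma$. Dependence on $x_j$ is thus always allowed and is not drawn as an edge. Directed cycles, including those of length two, are permitted. The mechanisms range over a product of simplices, and ``almost every'' refers to its Lebesgue measure. Almost every $P\in\M(\Gamma)$ has positive entries and has graph exactly $\Gamma$. We call $\Gamma$ \emph{connected} if it is connected once orientations are ignored.

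Write $\Com(P)$ for the commutant of $P$ and $\Vert\cdot\Vert$ for the Frobenius norm.

\begin{lemma}\label{spec}
For every $\Gamma$ and $\mu$, and for almost every $P\in\M(\Gamma)$, the matrix $Q$ has $N$ distinct eigenvalues, none of which equals $\mu(0)$.
\end{lemma}

When $Q$ has distinct eigenvalues, so does $P$, and $\Com(Q)=\Com(P)$ is the algebra of polynomials in $P$. The problem is therefore reduced to one that does not involve $\mu$. Its solution is our main theorem.

\begin{theorem}\label{main}
Let $\Gamma$ be connected. For almost every $P\in\M(\Gamma)$,
$$\M\cap\Com(P)=\{\id,P\}.$$
More precisely, there is a constant $c=c(P)>0$ such that
\begin{equation}\label{ineq}
\Vert PA-AP\Vert\geq c\,\Vert A-\id\Vert\,\Vert A-P\Vert\qquad\text{for all }A\in\M.
\end{equation}
The exceptional kernels lie in the zero set of a non-zero polynomial in the parameters of $\M(\Gamma)$.
\end{theorem}

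The competitor $A$ ranges over all of $\M$: it need not be generic, positive or related to $\Gamma$. Note also that $\M(\Gamma)$ is a null subset of $\M$ unless $\Gamma$ is complete, so the theorem for the complete graph would say nothing about any other graph.

\begin{corollary}\label{ident}
Let $\Gamma$ and $\mu$ be arbitrary. For almost every $P\in\M(\Gamma)$ the following holds. If $G_\nu(A)=G_\mu(P)$ for some $A\in\M$ and some gap distribution $\nu$, then the graph of $A$ is $\Gamma$, and $A_j=P_j$ for every non-isolated vertex $j$. In particular, $A=P$ if $\Gamma$ has no isolated vertex.
\end{corollary}

A coordinate may itself be a vector. With $d=2$, the corollary says that a single conditional independence, between two known interacting groups of variables, generically suffices. No constraint is then placed on the dependence inside each group.

\medskip
The result extends to continuous variables. Take $\E=[0,1]^d$, and call a Markov kernel $A$ a product kernel if every $A(x,\cdot)$ is a product measure. Let $\mathcal C(\Gamma)$ be the set of kernels $P(x,dy)=\prod_jp_j(x,y_j)\,dy$, where $p_j(x,\cdot)$ is a probability density, $p_j$ is jointly continuous, and $p_j$ depends on $x$ only through $x_j$ and the parents of $j$. With the uniform distance between the $p_j$, this is a complete metric space.

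\begin{theorem}\label{cont}
Let $\Gamma$ be connected and let $\mu$ be given. For every $P$ in a dense $G_\delta$ subset of $\mathcal C(\Gamma)$, the only product kernels on $[0,1]^d$ that commute with $G_\mu(P)$ are $\id$ and $P$. For these $P$, if $G_\nu(A)=G_\mu(P)$ with $A$ a product kernel, then $A=P$.
\end{theorem}

Here the competitor need not have a density or any regularity.

\section{Construction of the estimator}\label{sec:est}

We return to a finite state space. Let $\hat Q$ be the matrix of empirical transition frequencies of $Y_1,\dots,Y_n$, with arbitrary rows at unvisited states. Lower case letters denote vectorized matrices. If $P$ is positive then so is $Q$, and
$$\sqrt n(\hat q-q)\overset{d}{\longrightarrow}\mathcal N(0,\Sigma),$$
see \cite{Bil}. In the limit, distinct rows are independent. Within row $x$, the covariance of the entries $y$ and $y'$ is $Q(x,y)(\mathbf 1_{y=y'}-Q(x,y'))/\pi(x)$, where $\pi$ is the invariant law.

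The commutator cannot be minimized directly over $\M$, because it vanishes at $\id$. Inequality \eqref{ineq} suggests the contrast
$$J_n(A)=\frac{\Vert\hat QA-A\hat Q\Vert}{\Vert A-\id\Vert},\qquad A\in\M\setminus\{\id\}.$$
Let $\hat P$ be any measurable choice with $J_n(\hat P)\leq\inf J_n+1/n$. Define $\hat\Gamma$ by drawing $i\to j$ when $\Vert\hat P_j(x,\cdot)-\hat P_j(x',\cdot)\Vert>n^{-1/4}$ for some $x,x'$ that differ only in coordinate $i$. Neither definition involves $\Gamma$ or $\mu$.

As in \cite{BCER}, put $\Delta(Q)=\id\otimes Q-Q^\top\otimes\id$, so that $\Delta(Q)\vect(A)=\vect(QA-AQ)$. The tangent space of $\M$ at a positive $P$ consists of the matrices
$$\sum_i\dot P_i(x,y_i)\prod_{j\neq i}P_j(x,y_j),\qquad\text{where }\sum_{y_i}\dot P_i(x,y_i)=0.$$
Let the columns of $\Phi$ be the vectorizations of a basis of this space.

\begin{theorem}\label{est}
Suppose that $P\in\M$ is positive and satisfies \eqref{ineq}, and that $Q$ has distinct eigenvalues. For connected $\Gamma$ and any $\mu$, this is the case for almost every $P\in\M(\Gamma)$. Then there is $c'=c'(P,\mu)>0$ such that, for every $n$ and every sample,
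\begin{equation}\label{bound}
c'\Vert\hat P-P\Vert\leq4\Vert\hat Q-Q\Vert+1/n.
\end{equation}
The probability that $\hat\Gamma$ is the graph of $P$ tends to one, and
$$\sqrt n(\hat p-p)\overset{d}{\longrightarrow}\mathcal N(0,B\Sigma B^\top),$$
where $B=\Phi[\Phi^\top\Delta(Q)^\top\Delta(Q)\Phi]^{-1}\Phi^\top\Delta(Q)^\top\Delta(P)$.
\end{theorem}

The variance has the form found in \cite{BCER}, with the tangent space of $\M$ in place of a linear model.

\section{Examples}\label{sec:ex}

The first two examples rely on the following observation. Suppose that $P$ has distinct eigenvalues and that $\mu(0),\dots,\mu(N-1)$ are positive. Then \emph{every stochastic matrix $A\in\Com(P)$ close enough to $P$ explains the observations}. Indeed, $\id,A,\dots,A^{N-1}$ is a basis of $\Com(P)$, so $Q-G_\mu(A)=\sum_{l<N}b_lA^l$. The $b_l$ sum to zero and tend to zero as $A\to P$. Adding them to the first $N$ weights of $\mu$ gives a distribution $\nu$ with $G_\nu(A)=Q$.

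\subsection*{Example 1: An isolated coordinate}
If vertex $1$ is isolated, then $P=P_1\otimes P'$. The product kernels $((1-t)P_1+t\id)\otimes P'$ commute with $P$. Under the conditions above, $P_1$ is therefore not identifiable. Isolated vertices have to be excluded in Corollary \ref{ident}.

\subsection*{Example 2: An exceptional chain}
On $\{-1,1\}^2$, let $(x_1,x_2)$ move to $(x_1\zeta,x_1x_2\zeta')$, where $\zeta,\zeta'$ are independent random signs with means $s,t\in(0,1)$. This is a positive product kernel with graph $1\to2$. It acts on functions by
$$1\mapsto1,\qquad x_1\mapsto sx_1,\qquad x_2\mapsto tx_1x_2,\qquad x_1x_2\mapsto stx_2.$$
Its eigenvalues $1,s,\pm t\sqrt s$ are distinct when $t\neq\sqrt s$, and all kernels with the same $s$ commute. For $\mu$ as above, $t$ is not identifiable. The exceptional set in Theorem \ref{main} thus contains positive kernels with distinct eigenvalues and a connected graph.

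\subsection*{Example 3: No dependence on one's own past}
Let $d=2$ and $P(x,y)=P_1(x_2,y_1)P_2(x_1,y_2)$. Whatever $P_1$ and $P_2$ are, $P^2$ is a product kernel whose graph has no edge. Observing $P$ every second step is the same as observing $P^2$ at every step. Corollary \ref{ident} would therefore fail, even generically, for models that forbid self-dependence.

\section{Conclusion}\label{sec:conc}

For generic interacting coordinates that depend on their own past, conditional independence can replace the knowledge of forbidden transitions. It determines the kernel and its graph although the gaps follow an arbitrary unknown law.

Several questions remain open. We have no explicit description of the exceptional set and no lower bound on the constant in \eqref{ineq}. The estimator requires a non-convex minimization over matrices whose size is exponential in $d$, and we have not studied it numerically. It would also be interesting to treat instantaneous effects that are not confined to known groups of variables.

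\section{Appendix}

\subsection{Technical lemmas}

In this subsection, matrices are complex and positivity is ignored. The systems of equations that we consider are multihomogeneous, with unknowns in a product of projective spaces. A solution is \emph{simple} if the Jacobian of the system, computed in a chart, is injective there.

To find the solutions and check their simplicity at the same time, we compute over a ring $\K$, which is either $\C$ or $\C[\eta]/(\eta^2)$. A complex solution is simple exactly when it is, up to rescaling, the only solution over $\C[\eta]/(\eta^2)$ that reduces to it modulo $\eta$. A vector over $\K$ is \emph{primitive} if one of its coordinates is invertible. If $a\in\K^m$ is primitive, then $\K^m/\K a$ is free, and $a\wedge w=0$ is equivalent to $w\in\K a$.

\begin{lemma}\label{stab}
Let the coefficients of such a system be holomorphic in a parameter $s$ near $0\in\C^m$. Suppose that for $s=0$ there are finitely many solutions, all simple. Then for small $s$ every solution is simple and lies within $O(|s|)$ of a solution for $s=0$. Moreover, there is at most one solution near each solution for $s=0$.
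\end{lemma}

\begin{proof}
By compactness, the solutions approach those for $s=0$. Near each of the latter, select as many equations as there are unknowns so that the Jacobian is invertible, and apply the implicit function theorem.
\end{proof}

We next choose a reference chain with independent coordinates. Fix a state $o\in\E$. Let $K_i$ denote both the indicator function of $o_i$ on $\E_i$ and the corresponding diagonal matrix. Let $\mathcal D$ denote the space of diagonal matrices of the relevant size.

\begin{lemma}\label{ref}
There are matrices $R_i=\sum_{k=0}^{N_i-1}\lambda_{i,k}u_{i,k}v_{i,k}^\top$ on $\E_i$, with $(u_{i,k})_k$ and $(v_{i,k})_k$ dual bases, $u_{i,0}=\mathbf 1$ and $\lambda_{i,0}=1$, such that:
\begin{itemize}
\item[(a)] the entries of $R_i$, $u_{i,k}$ and $v_{i,k}$ are non-zero, and the $N$ products $\prod_i\lambda_{i,k_i}$ are non-zero and distinct;
\item[(b)] if $D\in\mathcal D$ and $v_{i,k}^\top Du_{i,k}=0$ for all $k$, then $D=0$;
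\item[(c)] for $i\neq j$, the solution $C$ of $R_iC-\lambda_{j,1}CR_i=K_iR_i$ is not in $\mathcal D+\C[R_i]$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the invertible matrices $W$ such that $W$ and $W^{-1}$ have no zero entry and the matrix $(W_{xk}(W^{-1})_{kx})_{x,k}$ is invertible. Each of these conditions is Zariski open and non-empty (take $W=\id$ for the last), and each is preserved by rescaling rows. So there is such a matrix with rational entries and first column $\mathbf 1$. Take its columns as the $u_{i,k}$, and take all the $\lambda_{i,k}$, $k\geq1$, algebraically independent over $\mathbb Q$. This gives (a) and (b).

For (c), drop the index $i$. The solution of $RC-tCR=KR$ is
$$C(t)=\sum_{p,q}\frac{\lambda_q\,v_p(o)\,u_q(o)}{\lambda_p-t\lambda_q}\,u_pv_q^\top.$$
The number $\lambda_{j,1}$ is transcendental over the field generated by the $\lambda_p$. If $C(\lambda_{j,1})$ were in $\mathcal D+\C[R]$, the same would hold for every $C(t)$, hence for the residues of $C(t)$. The ratios $\lambda_p/\lambda_q$, $p\neq q$, are distinct and different from $1$, so $\mathcal D+\C[R]$ would contain every $u_pv_q^\top$. Its dimension is at most $2N_i-1<N_i^2$, a contradiction.
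\end{proof}

To a primitive vector $a_i\in\K^{N_i}$ we associate the matrix $M_i=\sum_ka_{i,k}u_{i,k}v_{i,k}^\top$. We say that $a_i$ is \emph{of type I} if $M_i$ is a multiple of $\id$, \emph{of type R} if $M_i$ is a multiple of $R_i$, and \emph{pure} if $a_i$ is a multiple of a standard basis vector $e_k$. These cases are mutually exclusive. The next lemma is the source of the two solutions in Theorem \ref{main}.

\begin{lemma}\label{one}
If $(R_iD-D'R_i)M_i=M_iK_iR_i$ for some diagonal matrices $D,D'$ over $\K$, then $a_i$ is of type I or of type R.
\end{lemma}

\begin{proof}
Drop the index $i$. First, $M$ is invertible. Otherwise, modulo $\eta$, some $u_p$ satisfies $Mu_p=0$. Applying the equation to $u_p$ shows that column $o$ of $M$ vanishes modulo $\eta$. This column is $\sum_qa_qv_q(o)u_q$, which is primitive by (a).

Put $W=RD-D'R=MKRM^{-1}$. Computing $v_p^\top Wu_p$ from both expressions and using (b), we get $D'=D-K$. Hence
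$$W(x,y)=R(x,y)\big(D(y)-D(x)+K(x)\big).$$
Also $W=wz^\top$ for two vectors $w,z$, because $K$ has rank one. Fix $x\neq o$. Then $w(x)z(x)=W(x,x)=0$.

If $w(x)=0$, row $x$ of $W$ vanishes, so $D$ is scalar and $W=KR$. If $z(x)=0$, column $x$ vanishes, so $D-K$ is scalar and $W=RK$. These two conclusions are incompatible even modulo $\eta$. Thus one of $w(x),z(x)$ is invertible, and the other is zero.

In the first case $M$ commutes with $K$, and in the second $R^{-1}M$ does. A polynomial in $R$ that commutes with $K$ has the indicator of $o$ as an eigenvector. It is then scalar, since all the $v_q(o)$ are non-zero.
\end{proof}

We now let the coordinates interact. For each edge $i\to j$ of $\Gamma$, choose a matrix
$$Z_{ij}=\sum_{k\geq0,\ l\geq1}z_{kl}\,u_{j,k}v_{j,l}^\top,$$
whose coefficients $z_{kl}$ depend on the edge. Note that $Z_{ij}\mathbf 1=0$. Let $\mathcal Z$ be the vector space of all families $Z=(Z_{ij})$, and set
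\begin{equation}\label{Pe}
P_\e(x,y)=\prod_j\Big(R_j(x_j,y_j)+\e\sum_{i:\,i\to j}K_i(x_i)Z_{ij}(x_j,y_j)\Big).
\end{equation}

The following objects will describe, to first order in $\e$, the matrices that commute with $P_\e$. For $a=(a_1,\dots,a_d)$ and an edge $i\to j$, let $C_{kl}$ solve
\begin{equation}\label{syl}
\lambda_{j,k}R_iC_{kl}-\lambda_{j,l}C_{kl}R_i=z_{kl}\big(a_{j,k}M_iK_iR_i-a_{j,l}K_iR_iM_i\big).
\end{equation}
For $k\neq l$ there is a unique solution, by (a). For $k=l$ the right side has zero diagonal in the eigenbasis of $R_i$, and we take the solution with the same property. For a matrix $C$ on $\E_i$, put
$$\xi[C](x_i)=\Big(\frac{(Cu_{i,p})(x_i)}{u_{i,p}(x_i)}\Big)_p\in\K^{N_i},$$
and let $\bar\xi[C]$ be its class modulo $a_i$. Clearly $\bar\xi[C]=0$ if and only if $C\in\mathcal DM_i$, and $\xi[C]$ is constant if and only if $C\in\K[R_i]$. Hence
\begin{equation}\label{const}
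\bar\xi[C]\text{ is constant}\iff C\in\mathcal DM_i+\K[R_i].
\end{equation}
Finally, define
$$c^{ij}(x)=\sum_{k\geq0,\ l\geq1}\frac{u_{j,k}(x_j)}{u_{j,l}(x_j)}\ \xi[C_{kl}](x_i)\otimes e_l\ \in\K^{N_i}\otimes\K^{N_j},$$
with $c^{ij}=0$ if there is no edge $i\to j$. Tensor factors are always matched by their coordinate index. The tensor $c^{ij}$ is linear in $Z$ and bilinear in $(a_i,a_j)$. Consider the following system in $a$, where ``component'' means strongly connected component of $\Gamma$.
\begin{itemize}
\item[(F1)] If $i\neq j$ lie in the same component, the image of $c^{ij}(x)+c^{ji}(x)$ in $(\K^{N_i}/\K a_i)\otimes(\K^{N_j}/\K a_j)$ does not depend on $x$.
\item[(F2)] If $i\to j$ joins two different components, the image of $c^{ij}(x)$ in $(\K^{N_i}/\K a_i)\otimes\K^{N_j}$ does not depend on $x$.
\end{itemize}
These conditions become multihomogeneous equations on taking wedge products with $a_i$ and $a_j$.

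Let $a^I$ and $a^R$ be the points whose coordinates are all of type I and all of type R. They are solutions for every $Z$. Indeed, $C_{kl}=0$ at $a^I$, while $C_{kl}=z_{kl}K_iR_i$ at $a^R$, up to a polynomial in $R_i$ when $k=l$. If all $N_i$ equal $2$, the point $a^*=(e_1,\dots,e_1)$ also satisfies (F1) for every $Z$, since only $l=1$ occurs.

\begin{lemma}\label{first}
Let $\Gamma$ be connected. For all $Z$ in a non-empty open subset of $\mathcal Z$, the solutions of {\rm(F1)--(F2)} are $a^I$ and $a^R$, together with $a^*$ when $\Gamma$ is strongly connected and all $N_i$ equal $2$. All these solutions are simple.
\end{lemma}

\begin{proof}
\emph{Step 1: an edge $i\to j$ between components.} Take $z_{k1}=1$ for all $k$. We show that, over $\K$, (F2) forces $a_i$ and $a_j$ to be both of type I or both of type R.

Write $R,M,K$ for $R_i,M_i,K_i$, and $\lambda_k,b_k$ for $\lambda_{j,k},a_{j,k}$. Take the coefficient of $e_1$ in (F2) and multiply it by $u_{j,1}(x_j)$. Since the $u_{j,k}$ are linearly independent, $\bar\xi[C_{k1}]$ is zero for $k\neq1$ and constant for $k=1$. So $C_{k1}=D_kM$ with $D_k$ diagonal, up to a polynomial in $R$ when $k=1$. That polynomial cancels in \eqref{syl}, which becomes
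\begin{equation}\label{edge}
\big(\lambda_kRD_k-(\lambda_1D_k-b_1K)R\big)M=b_kMKR.
\end{equation}
Some $b_k$ is invertible. By Lemma \ref{one}, we may rescale $a_i$ so that $M=\id$ or $M=R$.

If $M=\id$, then \eqref{edge} reads $\lambda_kD_k(y)-\lambda_1D_k(x)=(b_k-b_1)K(x)$ for all $x,y$. Thus $D_k$ is scalar, and then $b_k=b_1$. If $M=R$, it reads
$$\lambda_kD_k(y)-b_kK(y)=\lambda_1D_k(x)-b_1K(x).$$
Both sides are constant, so $b_k/\lambda_k=D_k(o_i)-D_k(x)=b_1/\lambda_1$ for $x\neq o_i$. In either case $a_j$ has the same type as $a_i$.

\smallskip
\emph{Step 2: a component $S$ with at least two vertices, for a special $Z$.} In Steps 2 and 3 we consider only (F1) on $S$, in the unknowns $(a_i)_{i\in S}$. Let $Z^0$ have $z_{ll}=l\lambda_{j,l}$ and all other coefficients zero, on every edge of $S$. Then
$$c^{ij}(x)=\xi[C_i](x_i)\otimes La_j,$$
where $L=\operatorname{diag}(0,1,2,\dots)$ and $R_iC_i-C_iR_i=M_iK_iR_i-K_iR_iM_i$. As $c^{ij}$ depends only on $x_i$ and $c^{ji}$ only on $x_j$, condition (F1) says that on each edge $i\to j$ of $S$,
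\begin{equation}\label{split}
\big(\bar\xi[C_i](x_i)-\bar\xi[C_i](x_i')\big)\otimes(La_j\bmod a_j)=0\qquad\text{for all }x_i,x_i'.
\end{equation}
The second factor vanishes exactly when $a_j$ is pure. If the first factor vanishes identically, then \eqref{const} gives $(R_iD-(D-K_i)R_i)M_i=M_iK_iR_i$ for some diagonal $D$. In that case $a_i$ is of type I or R, by Lemma \ref{one}.

Suppose that some $a_j$ is not pure modulo $\eta$. The second factor is then primitive, so the parents of $j$ in $S$ are of type I or R. They are not pure modulo $\eta$ either. By strong connectivity, every $a_i$, $i\in S$, is of type I or R.

Suppose instead that all the $a_i$ are pure modulo $\eta$. On each edge, the first factor is then primitive for some $x_i,x_i'$. Hence every $a_j$ is pure over $\K$.

For $Z^0$ there are therefore finitely many solutions, all simple.

\smallskip
\emph{Step 3: removing the unwanted solutions on $S$.} Take $Z=Z^0+\delta Z'$ with $\delta\neq0$. Apply to (F1) a mixed difference, that is, a difference in $x_i$ followed by a difference in $x_j$. This removes the contribution of $Z^0$ and leaves equations in $a$ that are linear in $Z'$ and do not involve $\delta$. Every limit of solutions as $\delta\to0$ satisfies these equations. We show that each unwanted solution of Step 2 violates them for some $Z'$.

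Suppose first that both types I and R occur. By strong connectivity, there is an edge $i\to j$ with $M_i=\id$ and $M_j=R_j$, after rescaling. Let $z_{01}=1$ on this edge be the only non-zero coefficient of $Z'$. Then
$$c^{ij}(x)=\frac{\xi[C_{01}](x_i)\otimes e_1}{u_{j,1}(x_j)},\qquad R_iC_{01}-\lambda_{j,1}C_{01}R_i=(1-\lambda_{j,1})K_iR_i.$$
By (c) and \eqref{const}, $\bar\xi[C_{01}]$ is not constant. Neither is $u_{j,1}$, and $e_1\notin\C a_j$. So some mixed difference is non-zero.

Suppose next that all the $a_i$ are pure, and that for some $j$ we have $a_j=e_k$ and there is an index $l\notin\{0,k\}$. Pick an edge $i\to j$ in $S$, with $a_i=e_p$ say. Let $z_{kl}=1$ on this edge be the only non-zero coefficient of $Z'$. For $q\neq p$, the $(q,l)$ coordinate of $c^{ij}(x)$ is well defined on the quotient. By \eqref{syl}, it equals
$$\frac{\lambda_{i,q}v_{i,p}(o_i)u_{i,q}(o_i)}{\lambda_{j,k}\lambda_{i,p}-\lambda_{j,l}\lambda_{i,q}}\cdot\frac{u_{i,p}(x_i)}{u_{i,q}(x_i)}\cdot\frac{u_{j,k}(x_j)}{u_{j,l}(x_j)},$$
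which has a non-zero mixed difference. The only pure solution not covered is the one with $N_j=2$ and $a_j=e_1$ for all $j\in S$.

A finite union of proper subspaces is a proper subset, so a single $Z'$ excludes all the unwanted solutions. Fix it, and fix a small $\delta\neq0$. By Lemma \ref{stab}, the only solutions on $S$ are the point of type I, the point of type R and, if $S$ is binary, the point $(e_1,\dots,e_1)$. They are simple.

\smallskip
\emph{Step 4: conclusion.} If $\Gamma$ is strongly connected, Step 3 gives the assertion for one $Z$. Otherwise every component meets an edge treated in Step 1. This excludes the pure solution on each component, and connectedness forces all the types to agree. Simplicity follows from Step 3 for the coordinates in components of size at least two, and from Step 1 for the others. Finally, the listed points are solutions for every $Z$, so Lemma \ref{stab} extends the assertion to a neighborhood of the chosen $Z$.
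\end{proof}

The point $a^*$ is removed at second order. When all $N_i$ equal $2$, write $f_i=u_{i,1}$, $\lambda_i=\lambda_{i,1}$, $g=\bigotimes_if_i$ and $v=\bigotimes_iv_{i,1}$.

\begin{lemma}\label{second}
Let $\Gamma$ be strongly connected and all $N_i$ equal to $2$. For $Z$ outside a proper algebraic subset of $\mathcal Z$, there is no sequence of non-zero $\e\to0$ along which $P_\e$ commutes with a matrix $A=gv^\top+O(\e)$ whose rows are tensor products.
\end{lemma}

\begin{proof}
Let $g_i$ and $g_{ij}$ be the functions obtained from $g$ by deleting the factor $f_i$, respectively the factors $f_i$ and $f_j$. Like $g$, they are eigenvectors of $P_0$. Since $P_0$ has distinct eigenvalues, the eigenvectors of $P_\e$ can be chosen holomorphic in $\e Z$. Let $v_\e=v+O(\e)$ be the left eigenvector normalized by $v_\e^\top g=1$, and put
$$m_i=v_\e^\top g_i,\qquad m_{ij}=v_\e^\top g_{ij}.$$
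These quantities are $O(\e)$, and their Taylor coefficients in $\e$ are polynomials in $Z$.

Suppose that the sequence exists, and rescale $A$ so that $v_\e^\top A=v_\e^\top$. Then $A$ is the spectral projector associated with $v_\e$, plus a matrix that is diagonal in the eigenbasis of $P_\e$ with eigenvalues $O(\e)$. Consequently
$$Ag=g+O(\e),\qquad Ag_i=m_ig+t_ig_i+O(\e^2),\qquad\text{with }t_i=O(\e).$$
The rows of $A$ are products, so $(Ag)(Ag_{ij})=(Ag_i)(Ag_j)$ pointwise. Since $g$ does not vanish and $g_ig_j=g\,g_{ij}$, this gives
$$Ag_{ij}=m_im_jg+t_im_jg_i+m_it_jg_j+t_it_jg_{ij}+O(\e^3).$$
Applying $v_\e^\top$, we obtain
\begin{equation}\label{obs}
m_{ij}=m_im_j+O(\e^3)\qquad\text{for all }i\neq j.
\end{equation}
These are polynomial conditions on $Z$, so it suffices to find one $Z$ that violates them.

Choose edges $i\to j\to k$, where $k=i$ is allowed. Let $z_{11}=1$ on both be the only non-zero coefficients of $Z$. The other coordinates evolve independently and can be ignored. We have $P_\e f_j=(\lambda_j+\e K_i)f_j$ and $P_\e f_k=(\lambda_k+\e K_j)f_k$. Moreover $K_i=v_{i,0}(o_i)+\kappa_if_i$, where $\kappa_i=v_{i,1}(o_i)\neq0$. Testing the eigenvalue equation of $v_\e$ against $g_i$ and $g_j$ gives
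$$m_i=\frac{\e\kappa_i}{\lambda_j(\lambda_i-1)}+O(\e^2),\qquad m_j=\frac{\e\kappa_j}{\lambda_k(\lambda_j-1)}+O(\e^2).$$
If $k=i$, then $g_{ij}=\mathbf 1$ and $m_{ij}=0$, so \eqref{obs} fails. If $k\neq i$, then $g_{ij}=f_k$ and $g_i=f_jf_k$. Testing against $f_k$ gives
$$m_{ij}=\frac{\e\kappa_j\,m_i}{\lambda_k(\lambda_i\lambda_j-1)}+O(\e^3),$$
and \eqref{obs} fails because $\lambda_i\lambda_j\neq\lambda_j$.
\end{proof}

We can now introduce the exact system. Let $\mathcal P$ be the affine space of complex mechanisms that respect $\Gamma$ and have row sums one. Let $\mathcal P^\circ\subset\mathcal P$ be the Zariski open set on which $P$ has distinct eigenvalues and the rows $P^m(o,\cdot)$, $m\geq0$, span $\C^\E$. By (a), it contains $P_0=\bigotimes_iR_i$.

A non-empty set $U$ of vertices is \emph{ancestral} if it contains the parents of its elements. The coordinates in $U$ then evolve by their own matrix $P_U$. For $P\in\mathcal P^\circ$, marginalization shows that the rows $P_U^m(o_U,\cdot)$ also span the whole space. Given primitive vectors $\alpha_i\in\K^{\E_i}$, there is thus a unique matrix $A^U\in\K[P_U]$ with
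$$A^U(o_U,\cdot)=\bigotimes_{i\in U}\alpha_i.$$
It is multilinear in the $\alpha_i$, with coefficients regular on $\mathcal P^\circ$. An \emph{$i$-fiber} of a tensor is a vector obtained by fixing all its indices except the $i$th. Consider the following system in $\alpha=(\alpha_1,\dots,\alpha_d)$.
\begin{itemize}
\item[$\mathcal S(P)$:] For all $i$ and $x$, any two $i$-fibers taken from the tensors $A^U(x_U,\cdot)$, with $U$ ancestral and containing $i$, have zero wedge product.
\end{itemize}

Suppose that $A=h(P)$, for a polynomial $h$ over $\K$, has rows $\bigotimes_iA_i(x,\cdot)$ in which each factor sums to one. Then
\begin{equation}\label{sol}
\alpha^A=\big(A_i(o,\cdot)\big)_i\quad\text{solves }\mathcal S(P).
\end{equation}
Indeed, $A^U=h(P_U)$, and its rows are $\bigotimes_{i\in U}A_i(x,\cdot)$. The projective class of $\alpha^A$ determines row $o$ of $A$, hence $A$ itself. In particular, $\alpha^{\id}$ and $\alpha^P$ are two distinct solutions.

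\begin{lemma}\label{witness}
If $\Gamma$ is connected, there is $P\in\mathcal P^\circ$ for which $\alpha^{\id}$ and $\alpha^P$ are the only solutions of $\mathcal S(P)$, and both are simple.
\end{lemma}

\begin{proof}
Delete edges until at most one joins any two components. This changes neither the components, nor the ancestral sets, nor connectedness, and it only shrinks $\mathcal P$. Choose $Z$ as in Lemma \ref{first}, and also as in Lemma \ref{second} when that lemma applies. We show that $P_\e$ works for small $\e\neq0$.

Use the linear coordinates $a_{i,k}=\alpha_i^\top u_{i,k}/u_{i,k}(o_i)$. For $J=(k_i)_{i\in U}$, put $u_J=\bigotimes_{i\in U}u_{i,k_i}$ and
$$\Theta^U_x=\Big(\frac{(A^Uu_J)(x_U)}{u_J(x_U)}\Big)_J.$$
This tensor is obtained from $A^U(x_U,\cdot)$ by an invertible linear map on each factor $i$, and that map depends only on $x_i$. We may therefore write $\mathcal S(P_\e)$ in terms of the $\Theta^U_x$.

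At $\e=0$ we have $A^U=M_U:=\bigotimes_{i\in U}M_i$ and $\Theta_x^U=a_U:=\bigotimes_{i\in U}a_i$. Put $R_U=\bigotimes_{i\in U}R_i$, and let a dot denote the derivative at $\e=0$ with $a$ fixed. Differentiating the commutation relation gives
$$R_U\dot A^U-\dot A^UR_U=M_U\dot P_U-\dot P_UM_U,\qquad\dot P_U=\sum_{i\to j\text{ in }U}K_iR_i\otimes Z_{ij}\otimes R_{U\setminus\{i,j\}}.$$
By \eqref{syl}, a particular solution is
$$\sum_{i\to j\text{ in }U}\ \sum_{k,l}C_{kl}\otimes u_{j,k}v_{j,l}^\top\otimes M_{U\setminus\{i,j\}}.$$
Any other solution differs from it by a polynomial in $R_U$, which adds to $\dot\Theta^U_x$ a tensor independent of $x$. As $\dot\Theta^U_o=0$, we conclude that
\begin{equation}\label{expand}
\dot\Theta^U_x=\sum_{i\to j\text{ in }U}\big(c^{ij}(x)-c^{ij}(o)\big)\otimes a_{U\setminus\{i,j\}}.
\end{equation}

The equations of $\mathcal S(P_\e)$ vanish identically at $\e=0$. Divide them by $\e$. We claim that the divided system at $\e=0$ implies (F1) and (F2) over $\K$. An $i$-fiber of $\Theta_x^U$ has the form $\beta a_i+\e\psi+O(\e^2)$, where $\beta$ is a coordinate of $a_{U\setminus\{i\}}$. For two such fibers, the divided equation at $\e=0$ is $a_i\wedge(\beta\psi'-\beta'\psi)=0$. Since some $\beta$ is invertible, there is a vector $\gamma_i(x)$, independent of $U$, such that
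\begin{equation}\label{gamma}
\dot\Theta^U_x\equiv\gamma_i(x)\otimes a_{U\setminus\{i\}}\quad\text{modulo }a_i\text{ in the factor }i.
\end{equation}

Take $U=\{1,\dots,d\}$ and reduce also modulo $a_j$ in the factor $j$. The right side of \eqref{gamma} vanishes, and so do all the terms of \eqref{expand} except those of the edges $i\to j$ and $j\to i$. Cancelling the primitive tensor $a_{U\setminus\{i,j\}}$ gives (F1).

Now let $i\to j$ enter a component $S$ from outside. Let $U$ consist of $j$ and its ancestors. Both $U$ and $U\setminus S$ are ancestral and contain $i$. By \eqref{gamma}, $\dot\Theta^U_x-\dot\Theta^{U\setminus S}_x\otimes a_S$ vanishes modulo $a_i$. By \eqref{expand}, this difference is a sum over the edges that end in $S$. The only one of them that involves $i$ is $i\to j$, and (F2) follows. This proves the claim.

By Lemmas \ref{first} and \ref{stab}, for small $\e\neq0$ all the solutions of $\mathcal S(P_\e)$ are simple. They lie within $O(\e)$ of $a^I$, of $a^R$ or, in the strongly connected binary case, of $a^*$, with at most one near each point. The solutions $\alpha^{\id}$ and $\alpha^{P_\e}$ account for the first two points. A solution $a^*+O(\e)$ would give a matrix $A^{\{1,\dots,d\}}=gv^\top+O(\e)$ that commutes with $P_\e$ and has product rows. Lemma \ref{second} excludes this for all small $\e\neq0$.
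\end{proof}

\subsection{Proofs}

\begin{proof}[\bf Proof of Lemma \ref{spec}]
The positive kernels of $\M(\Gamma)$ form a connected open set of full measure. On this set, $\Pi=\mathbf 1\pi^\top$ is analytic in $P$, and $P-\Pi$ has spectral radius less than one. Hence $Q=G_\mu(P-\Pi)+(1-\mu(0))\Pi$ is analytic in $P$. So is the product of $\det(Q-\mu(0)\id)$ and the discriminant of the characteristic polynomial of $Q$. It suffices to show that this product is not identically zero.

Take for $P$ a tensor product of positive stochastic matrices whose eigenvalues are positive and have distinct products. Such matrices are obtained by perturbing triangular ones. The product above is then non-zero, because $G_\mu$ is strictly increasing on $[0,1]$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Consider the set of $P\in\mathcal P^\circ$ for which $\mathcal S(P)$ has a non-simple solution, or a solution other than $\alpha^{\id}$ and $\alpha^P$. It is the projection of a constructible set, hence constructible by Chevalley's theorem \cite[Theorem 3.16]{Harris}. By Lemmas \ref{witness} and \ref{stab}, it misses a non-empty Euclidean open subset of $\mathcal P$. It is therefore contained, together with $\mathcal P\setminus\mathcal P^\circ$, in the zero set of a non-zero polynomial. The real points of this zero set have measure zero.

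Let $P\in\M(\Gamma)$ lie outside this set. Any $A\in\M\cap\Com(P)$ is a polynomial in $P$. By \eqref{sol}, $\alpha^A$ equals $\alpha^{\id}$ or $\alpha^P$, so $A=\id$ or $A=P$.

Suppose that \eqref{ineq} fails. By compactness, there is a sequence $A^{(r)}$ in $\M\setminus\{\id,P\}$ that converges to some $A\in\{\id,P\}$, and for which
$$\frac{A^{(r)}-A}{\Vert A^{(r)}-A\Vert}\longrightarrow\dot A\in\Com(P),\qquad\Vert\dot A\Vert=1.$$
The mechanisms of a product kernel are its marginals, so they depend linearly on it. Thus $A+\eta\dot A$ has rows $\bigotimes_i(A_i+\eta\dot A_i)(x,\cdot)$, where the marginals $\dot A_i(x,\cdot)$ sum to zero. It is also a polynomial in $P$ over $\C[\eta]/(\eta^2)$. By \eqref{sol} and the simplicity of $\alpha^A$, each $\dot A_i(o,\cdot)$ is a multiple of $A_i(o,\cdot)$, hence zero. So row $o$ of $\dot A$ vanishes. Since $P\in\mathcal P^\circ$, this forces $\dot A=0$, a contradiction.
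\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{ident}]
For almost every $P$, the graph of $P$ is $\Gamma$, the matrix $Q$ has distinct eigenvalues, and Theorem \ref{main} applies to $P_U$ for each connected component $U$ with $|U|\geq2$.

If $G_\nu(A)=Q$, then $A$ commutes with $Q$, so $A=h(P)$ for some polynomial $h$. For every connected component $U$, the matrix $A$ then acts on functions of $x_U$ as $h(P_U)$. Hence the mechanisms $A_j$, $j\in U$, depend only on $x_U$, and they form a product kernel $A_U$ that commutes with $P_U$. In particular, isolated vertices remain isolated. If $|U|\geq2$, then $A_U\in\{\id,P_U\}$. If $A_U=\id$, then $Q=G_\nu(A)$ fixes every function of $x_U$, although its eigenvalue $1$ is simple. Therefore $A_U=P_U$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{cont}]
Kernels act on bounded Borel functions with the uniform norm. The map $P\mapsto G_\mu(P)$ is continuous from $\mathcal C(\Gamma)$ to the operator norm.

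Let $\varphi_t$, $t\in\{0,1/m,\dots,1\}$, be the piecewise linear hat functions. For a point $s$ of the $d$-dimensional grid, put $\varphi_s=\bigotimes_i\varphi_{s_i}$. Let $V_m$ be the span of the $\varphi_s$, and let $\Pi_mf=\sum_sf(s)\varphi_s$, a projection of norm one. Write $\Vert\cdot\Vert_m$ for the norm of an operator restricted to $V_m$.

To mechanisms $\theta_j$ on the grid that respect $\Gamma$, associate the kernel $P^*\in\mathcal C(\Gamma)$ given by
$$p_j(x,y)=\sum_{s,t}\varphi_s(x)\,\theta_j(s,t)\,\frac{\varphi_t(y)}{\int\varphi_t}.$$
The choice $\theta_j(s,t)=\int p_j'(s,y)\varphi_t(y)\,dy$ approximates any given $(p_j')\in\mathcal C(\Gamma)$ uniformly as $m\to\infty$. The kernel $P^*$ has range in $V_m$. It acts on $V_m$ as the finite product kernel $\bar P$ with mechanisms $\theta_jW$, where $W(t,t')=\int\varphi_t\varphi_{t'}/\int\varphi_t$ is stochastic and invertible. Hence, for almost every $\theta$, the conclusions of Lemma \ref{spec} and Theorem \ref{main} hold for $\bar P$. We then call $P^*$ \emph{good of level $m$}.

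Let $P^*$ be good of level $m$, let $P^{(r)}\to P^*$, and let $A^{(r)}$ be product kernels commuting with $G_\mu(P^{(r)})$. We claim that
\begin{equation}\label{near}
\min\big(\Vert A^{(r)}-\id\Vert_m,\Vert A^{(r)}-P^{(r)}\Vert_m\big)\longrightarrow0.
\end{equation}
The operator $H=G_\mu(P^*)-\mu(0)\id$ has range in $V_m$ and maps $V_m$ onto itself. Also $A^{(r)}H-HA^{(r)}\to0$ in norm. It follows that $\Vert A^{(r)}-\Pi_mA^{(r)}\Vert_m\to0$. The restriction of $\Pi_mA^{(r)}$ to $V_m$ has the matrix $((A^{(r)}\varphi_t)(s))_{s,t}$, which is a product kernel on the grid. Every limit point of these matrices commutes with the restriction of $H$ to $V_m$, hence with $\bar P$. It therefore equals $\id$ or $\bar P$, and \eqref{near} follows.

Let $\mathcal U_k$ be the interior of the set of $P$ with the following property: for some $m\geq k$, every product kernel $A$ commuting with $G_\mu(P)$ satisfies
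$$\min\big(\Vert A-\id\Vert_m,\Vert A-P\Vert_m\big)<1/k.$$
By \eqref{near}, $\mathcal U_k$ contains all good kernels of level at least $k$, so it is dense. By Baire's theorem, $\bigcap_k\mathcal U_k$ is a dense $G_\delta$.

Take $P$ in this intersection and a product kernel $A$ commuting with $G_\mu(P)$. One of the two alternatives holds for infinitely many $k$. Since $\Pi_mf\to f$ uniformly for continuous $f$, either $Af=f$ for all such $f$, or $Af=Pf$ for all such $f$. Thus $A=\id$ or $A=P$. Finally, $G_\nu(\id)=\id\neq G_\mu(P)$, because $G_\mu(P)(x,\{x\})=\mu(0)<1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{est}]
The linear maps $\Delta(P)$ and $\Delta(Q)$ have the same kernel, so they define equivalent seminorms. Let $J$ be the contrast $J_n$ with $Q$ in place of $\hat Q$. By \eqref{ineq}, there is $c'>0$ such that $J(A)\geq c'\Vert A-P\Vert$ on $\M\setminus\{\id\}$. A commutator with $A$ equals the commutator with $A-\id$, so $|J_n-J|\leq2\Vert\hat Q-Q\Vert$ uniformly. As $J(P)=0$,
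$$c'\Vert\hat P-P\Vert\leq J_n(\hat P)+2\Vert\hat Q-Q\Vert\leq4\Vert\hat Q-Q\Vert+1/n.$$
This is \eqref{bound}. It gives $\hat P-P=O_{\mathbb P}(n^{-1/2})$, and the consistency of $\hat\Gamma$ follows.

Since $P$ is positive, a neighborhood of $P$ in $\M$ has a parametrization $\vect(A_\beta)=p+\Phi\beta+O(\Vert\beta\Vert^2)$, with $\beta$ in a neighborhood of zero. The lower bound on $J$ shows that $\Delta(Q)\Phi$ is injective. Put
$$r(\beta)=\Delta(Q)\Phi\beta-\Delta(P)(\hat q-q).$$
For $\beta=O_{\mathbb P}(n^{-1/2})$, we have $\Vert P-\id\Vert\,J_n(A_\beta)=\Vert r(\beta)\Vert+O_{\mathbb P}(1/n)$.

Let $\hat\beta$ be the parameter of $\hat P$, and let $\tilde\beta$ minimize $\Vert r\Vert$, so that $\Phi\tilde\beta=B(\hat q-q)$. Both are $O_{\mathbb P}(n^{-1/2})$, and the definition of $\hat P$ gives $\Vert r(\hat\beta)\Vert\leq\Vert r(\tilde\beta)\Vert+O_{\mathbb P}(1/n)$. By Pythagoras' theorem,
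$$\Vert\Delta(Q)\Phi(\hat\beta-\tilde\beta)\Vert^2=\Vert r(\hat\beta)\Vert^2-\Vert r(\tilde\beta)\Vert^2=O_{\mathbb P}(n^{-3/2}).$$
Hence $\sqrt n(\hat p-p)=B\sqrt n(\hat q-q)+o_{\mathbb P}(1)$, which gives the limit law.
\end{proof}

\end{document}
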